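# Nearly tight space bounds for one-pass min-wise sampling of frequent elements

Claude

*Autonomous unpublished manuscript*

## Abstract

The min-wise sample of a set consists of its $s$ members with the smallest hash values. Kutzkov showed how to collect such samples for the $k$ most frequent elements in a stream of element-attribute pairs, provided that the frequencies are Zipfian with parameter $z>1$. We ask how much memory an exact sample needs, for an arbitrary frequency distribution and an arbitrary failure probability $\delta$.

Consider insertion-only streams in which the $i$th largest frequency is at most a known number $f_i$, a pair occurs at most $r$ times, and an attribute is shared by at most $\ell$ elements. Put $x_i=sf_i/f_k$. Up to polylogarithmic factors, the one-pass space complexity of returning the sample of a queried element of frequency at least $f_k$ is
$$\sum_i\min\Big\{\frac{rx_i^2}{\delta},\,x_i,\,s\Big\}\;+\;\min\Big\{\ell,\;\sum_i\min\Big\{\frac{rx_i^2}{\delta^2},\,\frac{x_i}{\delta},\,1\Big\}\Big\}.$$
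The lower bound assumes $\ell\ge2$, $s\le f_k/8$, $\delta\le 1/512$ and sufficiently large polynomial universes. When $\ell$ is small, our algorithm can use a factor $1/\delta$ less memory than first detecting the frequent elements and then sampling them.

## 1 Introduction

Min-wise hashing [6] represents a set by its members with the smallest values under a random hash function. Since all sets use the same function, samples taken at different times or sites can be compared, merged, and used as keys in a similarity index. Maintaining the sample of one given set is easy. The difficulty arises when many sets arrive interleaved and only the largest are wanted, because the member with the smallest hash value may pass long before its set is recognizably large.

Kutzkov [13] studied this situation for Zipfian set sizes with $z>1$. His algorithm distributes the sets among buckets and keeps the smallest hash values in each bucket. It uses $\tilde O(s(k+\ell))$ bits, where $\ell$ is the largest number of sets sharing a member. Each hash function yields a given sample with constant probability, and similarity estimates are amplified by using several functions.

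Such amplification is unavailable when the hash function is prescribed, for instance by an index or by another site. Then the sample itself must be right. What does that cost? In particular, are the assumption $z>1$ and the dependence on $\ell$ features of the problem, or only of the algorithm?

**Problem statement and results.** The input is an insertion-only stream of pairs $(e,a)\in E\times A$, in an arbitrary order fixed before any random choices. Let $A_e$ be the set of attributes that occur with the element $e$. We call $|A_e|$ the *frequency* of $e$. The algorithm is given the following promises.

- There are at most $n$ elements, and the $i$th largest frequency is at most $f_i$. The integers $f_1\ge\dots\ge f_n\ge1$ form the *profile*.
- Each pair occurs at most $r$ times.
- Each attribute belongs to at most $\ell$ of the sets $A_e$. We call $\ell$ the *width*.

Let $f=f_k$ and $1\le s\le f$. In the *sampling problem* the algorithm makes one pass and is then given an element $e$ with $|A_e|\ge f$. It must return the $s$ attributes of $A_e$ that are smallest under a random hash function $h$. For every such stream and query it may fail with probability at most $\delta$, over $h$ and its own coins. Space is measured in bits, in the worst case.

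Define
$$\Phi_\rho(T)=\sum_{i=1}^n\min\Big\{\rho\Big(\frac{f_i}{T}\Big)^2,\ \frac{f_i}{T},\ 1\Big\},\qquad \Psi=s\,\Phi_{rs/\delta}(f),\qquad \Lambda=\Phi_r(\delta f/s).$$
The quantities $\Psi$ and $\Lambda$ are the two sums in the abstract. We prove that the space complexity is
$$\tilde\Theta\big(\Psi+\min\{\ell,\Lambda\}\big)$$
for every profile. The upper bound (Theorem 1) holds for all parameters. The lower bound (Theorem 2) requires $\ell\ge2$, $s\le f/8$, $\delta\le1/512$ and large enough universes. Under these conditions there are three consequences.

1. *Early detection is wasteful in narrow streams.* The natural method detects an element within its first $\delta f/s$ attributes and samples it from then on. This takes $\tilde O(\Psi+\Lambda)$ bits, while $\Psi$ can be as small as $\delta\Lambda$. For example, take $z=1/2$, $k=s=r=1$, $\ell=2$ and $\delta\ge n^{-1/2}$. Then $\Lambda=\tilde\Theta(1/\delta^2)$, but the optimum is $\tilde\Theta(1/\delta)$.

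2. *The width is an additive cost of high confidence.* For $z\ge1$ the optimum is $\tilde\Theta(ks+\min\{\ell,k(s/\delta)^{1/z},n\})$. Thus the term $s\ell$ in [13] can be removed for constant $\delta$, and a term $\ell$ is unavoidable for small $\delta$ when $\ell\le n$.

3. *Repeated pairs determine how much skew is needed.* For constant $s$, $\delta$ and $r$, space $\tilde O(k)$ suffices whenever $z\ge1/2$. With unlimited repetition, every $z<1$ requires $\tilde\Omega(sk^zn^{1-z})$ bits.

**Earlier work and techniques.** Without repeated pairs, CountSketch [7] finds the frequent elements in $\tilde O(k)$ space for $z\ge1/2$, but it retains no attributes. Starting to track an element once a sketch reports it is a known device, see [5]. With repeated pairs, the algorithms for distinct heavy hitters [1, 8] give guarantees relative to the total number of distinct pairs. Konrad [12] determines the space needed to report a frequent element with many of its attributes, which the algorithm is free to choose. In our problem the hash function chooses them. We know of no earlier bounds that determine its complexity.

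Our algorithm belongs to the sample-and-hold family [9], with distinct counters as in [1]. The closest relative is the algorithm of Jayaram, Woodruff and Zhou [10], which finds $\ell_2$ heavy hitters by comparing counters of similar age. We group records by the size of their counters, a layout known from multi-queue caches [16]. What we add is an analysis showing that, with probability $1-\delta$, *every* sampled attribute of the queried element survives, even though the samples of different elements are correlated.

The lower bound uses the Hellinger distance method of Bar-Yossef et al. [2] and an inequality of Jayram [11]. Setting one player against all the others follows [14, 15].

## 2 Notation

Let $F=\sum_i f_i$ and $N=\max\{|E|,|A|,rF,1/\delta\}$. The notations $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log N$. We write $x_i=sf_i/f$. The function $\Phi_\rho(T)$ increases with $\rho$ and decreases with $T$. For $\rho,c\ge1$,
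$$\Phi_{c\rho}(T)\le c\,\Phi_\rho(T),\qquad \Phi_\rho(T/c)\le c^2\,\Phi_\rho(T),\qquad |\{i:f_i\ge T/2\}|\le4\Phi_\rho(T).\tag{1}$$
Also $\Phi_\rho(T)=n$ for $T\le1$.

Let $\tau$ be the least even integer with $\tau\ge\log_2(64/\delta)$. For the upper bound, $h$ is $\tau$-wise independent and uniform on the multiples of $2^{-\lceil\log_2N\rceil}$ in $(0,1]$. Ties are broken by attribute name.

If $X$ is a sum of $\tau$-wise independent variables in $[0,1]$ with mean $m$, then $\Pr[|X-m|\ge y]\le8((\tau m+\tau^2)/y^2)^{\tau/2}$ by [4]. In particular,
$$\Pr\big[\,|X-m|\ge m/2+4\tau\,\big]\le\delta/8.\tag{2}$$

We use approximate distinct counters. A counter started at stream position $u$ receives the attributes that occur with the element of that position. Let $c(u,v)$ be its value after position $v$, and $c^*(u,v)$ the true number of distinct attributes received. By [3], a $(1\pm1/9)$-estimate with failure probability $N^{-O(1)}$ takes $O(\log^2N)$ bits. We rescale the estimate, take running maxima, and apply a union bound over all $u\le v$. With probability $1-\delta/8$, the value $c(u,v)$ is then at least $1$, is nondecreasing in $v$, and satisfies
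$$\tfrac45c^*(u,v)\le c(u,v)\le c^*(u,v)\qquad\text{for all }u\le v.\tag{3}$$
All counters share their random bits, which are independent of everything else.

For distributions $P$ and $Q$, let $d(P,Q)=\|\sqrt P-\sqrt Q\|_2$. This metric is at least the total variation distance and does not increase under processing. Its square is at most the Kullback–Leibler divergence in nats. Let $V,V'$ be independent copies of a random variable, and let $\Gamma_v$ be the law of $\Gamma$ given $V=v$. Then
$$\mathbb E\,d^2(\Gamma_V,\Gamma_{V'})\le2I(\Gamma;V).\tag{4}$$
Indeed, the left side is twice the variance of the vector $\sqrt{\Gamma_V}$. That variance is at most the mean squared distance to the square root of the law of $\Gamma$.

**Skewed distribution.** The *Zipfian profile* with constant parameter $z>0$ is $f_i=\lceil f(k/i)^z\rceil$ for $i\le n$, where $f\ge(n/k)^z$. Our theorems do not assume this form. We use it only in examples and in Corollary 1.

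## 3 The algorithm

Call a pair *marked* if its attribute hashes below a threshold of about $s/f$. The sample of a frequent element consists of marked pairs, but we cannot afford to keep all marked pairs. Each one is therefore put on probation. Its record counts the attributes that its element receives afterwards, and it competes for space only with records whose counts are similar.

The procedure HOLD in Figure 1 implements this. Its parameters are a marking probability $p$, a failure probability $\eta$ and an integer threshold $T\ge1$. Marks are assigned either to attributes, in which case we put $b=\ell$, or to pairs, in which case $b=1$. They are pairwise independent across attributes or pairs, respectively. Set
$$\mu=\sum_i\min\Big\{\frac{r(pf_i)^2}{\eta},\,pf_i,\,pT\Big\}=pT\,\Phi_{rpT/\eta}(T),\qquad B=b+\lceil6\mu\rceil.$$
Let $J$ be the least nonnegative integer with $2^J\ge\eta/(rp)$. A record with counter value $c$ has *level* $\min\{J,\lfloor\log_2c\rfloor\}$. Records of level $j$ are kept in a first-in first-out queue $Q_j$. The queues with $j<J$ have capacity $B$, and nothing is deleted from $Q_J$.

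Very frequent elements would flood the queues. FINDHEAVY prevents this by maintaining a list $L$ of such elements, which create no further records. The main procedure SAMPLE has two modes. The narrow mode keeps records from the start of the stream. The wide mode relies on early detection.

Below, "rate $q$" means that $p$ is the least power of two that is at least $q$, or $p=1$ if $q>1$.

---

**HOLD**, on arrival of $(e,a)$:

1. If $(e,a)$ is marked, $e\notin L$, and there is no record of $(e,a)$, create one with a new counter.
2. Pass $a$ to the counter of every record of $e$.
3. Move each record of $e$ that is new, or whose level has risen, to the back of the queue of its level.
4. While some $Q_j$ with $j<J$ holds more than $B$ records, delete its front record.

**FINDHEAVY**$(T)$ runs $O(\log N)$ copies of HOLD with a common list $L$. The copies mark pairs independently of each other, at rate $40/T$, with $\eta=1/10$. On arrival of $(e,a)$:

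1. Process the pair in every active copy.
2. Switch off any copy whose $Q_J$ holds more than $10\mu$ records.
3. If a counter of $e$ in an active copy is at least $T/2$, add $e$ to $L$.

**SAMPLE** marks the attributes with $h(a)\le p$, at rate $(2s+8\tau)/f$, and uses $\eta=\delta/8$. It sets $T=f$ in narrow mode and $T=\lceil\eta/p\rceil$ in wide mode. On arrival of $(e,a)$:

1. Process the pair in FINDHEAVY$(T)$.
2. If $e\in L$ and $a$ is marked, insert $a$ into a table for $e$ that retains its $s$ smallest distinct entries.
3. In narrow mode, process the pair in one further copy of HOLD, which uses the marks given by $h$.

On a query $e$, return the $s$ smallest attributes in the table of $e$ and in the records of $e$ from step 3.

*Figure 1: The three procedures.*

---

## 4 Analysis

We fix the random bits of the counters and assume (3). Call a stream position *early* if its element has at most $T$ distinct attributes up to and including that position.

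The first lemma rests on a double count. A record entering $Q_j$ can threaten only $O(2^j)$ attributes of any one element, and only elements of frequency at least $2^j$ can enter $Q_j$.

**Lemma 1.** *There are a random variable $Y$ and, for each element $e$, an event $X_e$, all determined by the marks, with $\mathbb EY\le\mu$ and $\Pr[X_e]\le\eta$. As long as HOLD has created records only at early positions, the following hold.*

1. *$Q_J$ holds at most $Y$ records.*
2. *Unless $X_e$ occurs, no record created at the first occurrence of a pair of $e$ is deleted.*

*Proof.* Put $D=\eta/(rp)$ and $\bar f_i=\min\{f_i,T\}$. Let $Y$ count the distinct marked pairs that have an early occurrence and whose element has frequency at least $D$. Part 1 follows from (3). If $f_i\ge D$, then $r(pf_i)^2/\eta\ge pf_i$. Hence
$$\mathbb EY\le p\sum_{i:f_i\ge D}\bar f_i\le\mu.$$

For a position $u$, let $\theta_j(u)$ be the first $v$ with $c(u,v)\ge2^j$, or $\infty$ if there is none. These times depend only on the stream. Say that $u'$ *threatens $u$ at level $j$* if $u'$ is early and
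$$\theta_j(u)\le\theta_j(u')<\theta_{j+1}(u).$$

Suppose the record created at $u$ is deleted from $Q_j$. At that moment at least $B$ records of distinct pairs stand behind it. All were created at marked positions that threaten $u$ at level $j$. At least $B-b$ of them have a different attribute from $u$, if marks are by attribute, or a different pair, if marks are by pair.

Let $X_e$ be the event that, for some $j<J$, some marked first occurrence $u$ of a pair of $e$ is threatened by $B-b$ such marked positions. Then part 2 holds. Let $K_j$ be the number of couples $(u,u')$ in which $u$ is a first occurrence of a pair of $e$ and $u'$ threatens $u$ at level $j$. Pairwise independence and Markov's inequality give
$$\Pr[X_e]\le\frac{p^2}{B-b}\sum_{j<J}K_j.$$

Fix $u'$ with $v=\theta_j(u')<\infty$. Among the first occurrences of pairs of $e$ that $u'$ threatens, let $u$ be the earliest. All these occurrences lie in $[u,v]$ and have distinct attributes. Since $c(u,v)<2^{j+1}$, inequality (3) shows that there are fewer than $3\cdot2^j$ of them.

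Moreover, $\theta_j(u')<\infty$ requires the element at $u'$ to have frequency at least $2^j$. So there are at most $r\sum_{i:f_i\ge2^j}\bar f_i$ choices of $u'$. Using $2^j<D$ for $j<J$, we obtain
$$p^2\sum_{j<J}K_j\le3rp^2\sum_{j<J}2^j\sum_{i:f_i\ge2^j}\bar f_i\le6rp^2\sum_i\bar f_i\min\{f_i,D\}\le6\eta\mu.$$
Since $B-b\ge6\mu$, the lemma follows. □

**Lemma 2.** *For an integer $1\le T\le f$, FINDHEAVY$(T)$ uses $\tilde O(\Phi_r(T))$ bits. With probability $1-\delta/4$, including the event (3), every element is in $L$ from the moment it has $T$ attributes, and every element of $L$ has frequency at least $T/2$.*

*Proof.* Here $pT\le80$, so $\mu=O(\Phi_r(T))$ by (1). By (3), only elements of frequency at least $T/2$ enter $L$, and there are at most $4\Phi_r(T)$ of them. We stop the algorithm if $L$ grows larger. This gives the space bound.

Let $|A_e|\ge T$. Call a copy *good for $e$* if

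- it marks one of the first $\lceil T/4\rceil$ distinct pairs of $e$,
- $X_e$ does not occur in it, and
- its variable $Y$ is at most $10\mu$.

Each condition fails with probability at most $1/10$, by Chebyshev's inequality, Lemma 1 and Markov's inequality respectively. Goodness depends only on the marks of the copy. Hence, with probability $1-\delta/8$, every such element has a good copy.

Suppose this is so, and let $v$ be the first position after which some element $e$ has $T$ attributes but is not in $L$. By minimality, all records up to time $v$ were created at early positions, so Lemma 1 applies. A copy that is good for $e$ is still active, and it holds a record of one of the first $\lceil T/4\rceil$ attributes of $e$. The counter of that record has received at least $3T/4$ distinct attributes. Its value is therefore at least $3T/5$, and $e$ was added to $L$, a contradiction. □

We can now bound the space of SAMPLE.

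**Theorem 1.** *For every profile and all $k\le n$, $r,\ell\ge1$, $1\le s\le f$ and $0<\delta<1$, the sampling problem for a $\tau$-wise independent $h$ can be solved in one pass with $\tilde O(\Psi+\min\{\ell,\Lambda\})$ bits.*

*Proof.* In SAMPLE we have $s\le pf=O(s\tau)$. Put $\mu_0=pf\,\Phi_{rpf/\eta}(f)$. By (1), $\mu_0=O(\tau^2\Psi)$.

Fix the queried element $e$. With probability $1-\delta/8$ it has at least $s$ marked attributes, by (2), or trivially if $p=1$. Then its whole sample is marked. Assume this and the conclusion of Lemma 2. An attribute of the sample that is inserted into the table of $e$ never leaves it.

*Narrow mode.* Here $T=f$, so the copy of HOLD in step 3 has $\mu=\mu_0$. All its records are created at early positions. Consider the first occurrence of an attribute of the sample. It either enters the table of $e$ or creates a record. By Lemma 1, with probability $1-\delta/8$ none of these records is deleted, and the answer is correct.

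The tables hold at most $4s\Phi_r(f)\le4\Psi$ attributes. The bounded queues hold $O((\mu_0+\ell)\log N)$ records. Finally, $Y$ is a sum of the indicators of marked attributes with weights at most $\ell$. Applying (2) to $Y/\ell$ gives $Y=O(\mu_0+\tau\ell)$ with probability $1-\delta/8$. We stop the algorithm if $Q_J$ exceeds this bound. Together with FINDHEAVY, the space is $\tilde O(\Psi+\ell)$.

*Wide mode.* The probability that one of the first $T-1$ attributes of $e$ is marked is at most $p(T-1)<\delta/8$. Every later marked attribute is inserted into the table of $e$, so otherwise the answer is correct. Since $T\ge\eta/p=\Omega(\delta f/(s\tau))$, inequality (1) gives $\Phi_r(T)=\tilde O(\Lambda)$.

It remains to bound the tables. Those of elements with frequency above $f$ hold at most $ks\le\Psi$ attributes. The others hold only marked pairs of elements with frequency in $[T/2,f]$. If $f_i\ge T/2$, then $r(pf_i)^2/\eta\ge pf_i/2$. So the expected number of these marked pairs is at most
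$$p\sum_{i:f_i\ge T/2}\min\{f_i,f\}\le2\mu_0.$$
An attribute occurs in at most $4\Phi_r(T)$ of them, by (1). By (2), their number is $O(\mu_0+\tau\Phi_r(T))$ with probability $1-\delta/8$, and we stop the algorithm if it is larger. The space is $\tilde O(\Psi+\Lambda)$.

In each mode the failure probability is at most $\delta/4+3\delta/8<\delta$. We use the narrow mode if $\ell\le\Lambda$ and the wide mode otherwise. □

## 5 The lower bound

Consider an algorithm with $S\ge1$ bits of memory. We may assume that it respects this bound on all inputs, valid or not. It has free access to $h$ and to its random bits.

We permute $A$ uniformly at random before building a stream and absorb this permutation into $h$. Thus, whatever the distribution of $h$, the attributes are in uniformly random order. Once $h$ and the random bits are fixed, with a separate tape for each segment of the stream, each segment acts deterministically on memory states.

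**Planting an element.** Fix $h$ and the random bits. There is a collection of *slots*. Slot $j$ has a fixed block of attributes and a name $P_j$. The names are independent and uniform in $E$.

The stream consists of $t$ phases, and phase $i$ uses a fixed set $U_i$ of slots. For each $j\in U_i$, independently, put $Y_{ij}=P_j$ with probability $1/4$ and $Y_{ij}=\bot$ otherwise. If $Y_{ij}\ne\bot$, the phase contains the pairs $(Y_{ij},a)$ for all $a$ in the block of $j$. A slot may be used in several phases, which produces repeated pairs.

Let $u$ be another independent uniform name. *Planting at $(i,j)$* means overwriting $Y_{ij}$ with $u$. Let $M_i$ be the memory state after phase $i$. For fixed $P$ and $u$, we consider three laws of $(M_1,\dots,M_t)$:

- $\Pi_0$, with no planting;
- $\Pi_{ij}$, with planting at $(i,j)$ only;
- $\Pi_{\mathbf j}$, for $\mathbf j=(j_1,\dots,j_t)$, with planting at every $(i,j_i)$.

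Put $\Delta_{ij}=\mathbb E_{P,u}\,d^2(\Pi_0,\Pi_{ij})$.

**Lemma 3.** *For every phase $i$, $\sum_{j\in U_i}\Delta_{ij}\le128S$.*

*Proof.* Give Alice the values $Y_{ij}$ for $j\in U_i$. Give Bob the input $\mathcal B$ consisting of $P$ and the values of all other phases. Bob computes $M_{i-1}$, and Alice computes $M_i$ from it. The transcript $\Gamma=(M_{i-1},M_i)$ has $2S$ bits, and $(M_1,\dots,M_t)$ is a function of $(\mathcal B,\Gamma)$.

Generate $Y_{ij}$ from independent fair bits $\sigma_j$ and $\xi_j$, so that $Y_{ij}=P_j$ exactly when $\sigma_j=\xi_j=1$. If $\sigma_j=1$, put $R_j=(1,P_j)$ and $Z_j=\xi_j$. If $\sigma_j=0$, put $R_j=0$ and $Z_j=P_j$. The variables $Z_j$ are independent given $R$, so
$$\sum_{j\in U_i}I(\Gamma;Z_j\mid R)\le2S.\tag{5}$$

Fix $j$ and condition on $R_{-j}$, the other coordinates of $R$. Let $\Gamma_{y,v}$ be the law of $\Gamma$ when $Y_{ij}$ is set to $y$ and $P_j$ is set to $v$. The inputs of Alice and Bob are now independent, so
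$$\Gamma_{y,v}(\gamma)=\alpha_y(\gamma)\beta_v(\gamma).$$
Here $\alpha_y(\gamma)$ and $\beta_v(\gamma)$ are the probabilities that the respective inputs are consistent with $\gamma$. This product form implies $d(\Gamma_{u,v},\Gamma_{\bot,u})=d(\Gamma_{\bot,v},\Gamma_{u,u})$.

Write $I(\Gamma;Z_j\mid R)=(I_0+I_1)/2$, according to the value of $\sigma_j$. Take expectations over $R_{-j}$ and independent uniform $u,v$. By (4),
$$\mathbb E\,d^2(\Gamma_{\bot,v},\Gamma_{\bot,u})\le2I_0,\qquad\mathbb E\,d^2(\Gamma_{\bot,v},\Gamma_{v,v})\le4I_1.$$
The identity above and the triangle inequality give
$$d(\Gamma_{u,v},\Gamma_{\bot,v})\le2d(\Gamma_{\bot,v},\Gamma_{\bot,u})+d(\Gamma_{\bot,u},\Gamma_{u,u}).$$
To bound $d(\Gamma_{u,v},\Gamma_{v,v})$, add $d(\Gamma_{\bot,v},\Gamma_{v,v})$ to the right side. By Minkowski's inequality, for both $y=\bot$ and $y=v$,
$$\mathbb E\,d^2(\Gamma_{u,v},\Gamma_{y,v})\le\big(2\sqrt{2I_0}+2\sqrt{4I_1}\big)^2\le64\,I(\Gamma;Z_j\mid R).\tag{6}$$

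Revealing Bob's input does not increase this distance. Under the setting $(y,v)$, the probability of $(\mathcal B,\gamma)$ is $\alpha_y(\gamma)\Pr[\mathcal B]$ if $\mathcal B$ is consistent with $\gamma$, and zero otherwise. Summing over $\mathcal B$, the squared distance between the two joint laws is
$$\sum_\gamma\beta_v(\gamma)\Big(\sqrt{\alpha_u(\gamma)}-\sqrt{\alpha_y(\gamma)}\Big)^2=d^2(\Gamma_{u,v},\Gamma_{y,v}).$$
Now $(P,M_1,\dots,M_t)$ is a function of $(\mathcal B,\Gamma)$. By data processing, $\Delta_{ij}$ is at most the average of the left side of (6) over the unplanted value $y$ of $Y_{ij}$. Summing over $j$ and using (5) completes the proof. □

The next lemma is Jayram's inequality [11] in our setting. We include its short proof.

**Lemma 4.** *For every $\mathbf j$, $\ \mathbb E_{P,u}\,d^2(\Pi_0,\Pi_{\mathbf j})\le4\Delta(\mathbf j)$, where $\Delta(\mathbf j)=\sum_i\Delta_{ij_i}$.*

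*Proof.* Fix $P$ and $u$. For a set $C$ of phases, let $\Pi^C$ be the law with planting at $(i,j_i)$ for $i\in C$. It is a product of one transition probability per phase. Hence $d(\Pi^C,\Pi^{C'})=d(\Pi^\emptyset,\Pi^{C\cup C'})$ for disjoint $C,C'$.

Any vectors $w_1,\dots,w_q$ satisfy $\sum_{a<a'}\|w_a-w_{a'}\|^2\le q\sum_a\|w_a\|^2$. Apply this to $w_a=\sqrt{\Pi^{C_a}}-\sqrt{\Pi^\emptyset}$, for disjoint sets $C_1,\dots,C_q$ with $q$ even, and average over all perfect matchings. It follows that the sets can be merged in pairs so that $\sum_a d^2(\Pi^\emptyset,\Pi^{C_a})$ grows by a factor of at most $q/(q-1)$.

Start with the singletons, padded with empty sets to a power of two, and merge repeatedly. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. □

In the next two lemmas we assume
$$\ell\ge2,\qquad s\le f/8,\qquad\delta\le1/512,\qquad|E|,|A|\ge F^2/\delta.\tag{7}$$

**Lemma 5.** *An algorithm for the sampling problem has $S=\Omega\big((\delta\Lambda+\min\{\ell,\Lambda\})/\log F\big)$.*

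*Proof.* Let $D=\lceil64\delta f/s\rceil$. By (1), $\Phi_r(D)=\Omega(\Lambda)$. Divide the indices $i\ne k$ into $O(\log F)$ classes according to $\min\{f_i,D\}\in[g,2g)$, where $g$ is a power of two. For a class with $n'$ indices, put
$$t=\lceil D/g\rceil,\qquad r'=\min\{r,t\},\qquad W=n'r'/t^2.$$
Since $g/D\le2/t$, the class contributes at most $16W$ to $\Phi_r(D)$. Take the class with the largest $W$. If $W<4$, then $\Lambda=O(\log F)$ and there is nothing to prove. Otherwise $W=\Omega(\Lambda/\log F)$, and it suffices to show $S=\Omega(\delta W+\min\{\ell,W\})$.

*The streams.* Put $m=\min\{\ell-1,\lfloor W/4\rfloor\}$. Form $\lceil t/r'\rceil$ batches of slots. Each batch consists of $\omega=\lfloor n'/(m\lceil t/r'\rceil)\rfloor$ groups of $m$ slots. Since $\lceil t/r'\rceil\le2t/r'$, we have
$$\omega\ge2t,\qquad m\omega\ge Wt/4.$$
The slots of a group share one block of $g$ attributes, and different groups have disjoint blocks. Each phase uses one batch, and each batch is used in at most $r'$ phases.

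Choose $\mathbf j$ as follows. For the phases of each batch, pick distinct groups of that batch uniformly at random, and pick a uniform slot in each group. Plant $u$ according to $\mathbf j$. After the last phase, append the pairs $(u,a)$ for a fixed set $A^0$ of $f-tg$ new attributes, and query $u$.

Put $\lambda=stg/f$. From $D\le tg\le2D$ and (7) we get $64\delta\le\lambda\le1/2$. In particular $|A^0|\ge f/2$.

With probability at least $1-\delta$ all names are distinct. The stream is then valid: $u$ has frequency $f$, at most $n'$ other elements occur and each has frequency $g$, no pair occurs more than $r'$ times, and the width is at most $m+1$. So, except with probability $2\delta$, the algorithm returns the sample of $A(\mathbf j)$, the union of $A^0$ and the planted blocks.

*Two plantings must be distinguished.* Let $\mathbf j'$ be an independent copy of $\mathbf j$. Let $G$ be the event that the sample of $A(\mathbf j)$ contains an attribute outside $A(\mathbf j')$. This event depends only on $h$, $\mathbf j$ and $\mathbf j'$.

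The number $y=|A(\mathbf j)\setminus A(\mathbf j')|$ satisfies $y\le tg$ and $\mathbb Ey\ge tg(1-r'/\omega)\ge tg/2$. The sample is a uniform $s$-subset of $A(\mathbf j)$, so
$$\Pr[G]\ge\mathbb E\big[1-(1-y/f)^s\big]\ge\mathbb E\,\frac{sy}{2f}\ge\frac\lambda4\ge16\delta.$$

Fix $h$, the random bits, $P$, $u$, $\mathbf j$ and $\mathbf j'$ so that $G$ holds. The two correct answers differ, but in both runs the output is the same function of $M_t$. So the two error probabilities sum to at least $1-d_1-d_2$, where $d_1=d(\Pi_0,\Pi_{\mathbf j})$ and $d_2=d(\Pi_0,\Pi_{\mathbf j'})$. Averaging gives
$$4\delta\ge\Pr[G]\,\big(1-\mathbb E[d_1+d_2\mid G]\big).$$
Hence $\mathbb E[d_1+d_2\mid G]\ge3/4$, and so $\mathbb E[d_1^2+d_2^2\mid G]\ge1/4$. By Lemma 4,
$$\mathbb E\big[\mathbf 1_G\,(\Delta(\mathbf j)+\Delta(\mathbf j'))\big]\ge\frac{\Pr[G]}{16}\ge\frac{\lambda}{64}.\tag{8}$$
We bound the left side in two ways.

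*The term $\delta W$.* Each $j_i$ is uniform on $m\omega$ slots. By Lemma 3, $\mathbb E\Delta(\mathbf j)\le128St/(m\omega)\le512S/W$. Dropping $\mathbf 1_G$ from (8) gives $S\ge\delta W/1024$.

*The term $\min\{\ell,W\}$.* Let $K_i$ count the attributes $a$ in the block of $j_i$ that are among the $s$ smallest of $A^0\cup\{a\}$. Then $\mathbf 1_G\le\sum_iK_i$, and
$$\sum_i\mathbb EK_i=\frac{tgs}{|A^0|+1}\le2\lambda.$$

Condition on $h$, the random bits and the group of $j_i$. This determines $K_i$. The slot $j_i$ remains uniform on $m$ slots. Every other coordinate of $\mathbf j$ takes each value with probability at most $2/(m\omega)$, and $\mathbf j'$ is unaffected. By Lemma 3, the conditional expectation of $\Delta(\mathbf j)+\Delta(\mathbf j')$ is at most
$$128S\Big(\frac1m+\frac{3t}{m\omega}\Big)\le128S\Big(\frac1m+\frac{12}{W}\Big)\le\frac{512S}{m}.$$
So the left side of (8) is at most $1024\lambda S/m$. Therefore $S=\Omega(m)=\Omega(\min\{\ell,W\})$. □

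Lemma 5 charges at most $\delta$ per element towards $\Psi$. The larger elements are handled by an encoding argument.

**Lemma 6.** *An algorithm for the sampling problem has $S=\Omega\big(\sum_{i:\,x_i\ge32\delta}\min\{x_i,s\}/\log F\big)$.*

*Proof.* Divide the indices in the sum into classes according to $\min\{f_i,f\}\in[g,2g)$, with $g$ a power of two. Take a class with $n'$ indices and put $x=sg/f$. Then $x\ge16\delta$, and the class contributes at most $2n'x$. It suffices to show $S=\Omega(n'x)$.

In a common prefix, each of $n'$ fixed elements receives $g$ independent uniform attributes. The $j$th continuation gives element $j$ another $f-g$ such attributes and queries it. With probability at least $1-\delta$, all attributes in this stream are distinct, and the stream is valid.

Let $O_j$ be the answer, which we may assume has at most $s$ members. Let $H_j$ count the prefix draws of element $j$ that lie in $O_j$. Let $K_j$ count its prefix draws among the $s$ smallest of its $f$ draws, with equal draws ordered at random. By symmetry $K_j$ is hypergeometric, so $\mathbb EK_j=x$ and $\mathbb EK_j^2\le x+x^2$. Also $H_j=K_j$ except with probability $2\delta$. By Cauchy–Schwarz,
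$$\mathbb EH_j\ge x-\sqrt{2\delta(x+x^2)}\ge x/2.$$

Now fix $h$, the random bits and all continuations, and put $H=\sum_jH_j$. The tuple $(O_j)_j$ is determined by the state after the prefix, so it takes at most $2^S$ values. For any one fixed tuple, $\mathbb E\,2^H\le(1+s/|A|)^{n'g}\le2$. Hence $\mathbb E\,2^H\le2^{S+1}$ for the actual tuple, and Jensen's inequality gives $\mathbb EH\le S+1$. Thus $S+1\ge n'x/2$. □

**Theorem 2.** *Assume (7). For every profile, every $r\ge1$ and every distribution of $h$, a one-pass algorithm for the sampling problem needs*
$$\Omega\Big(\frac{\Psi+\min\{\ell,\Lambda\}}{\log F}\Big)$$
*bits. If $r\ge2$, this holds even when the frequencies are promised to equal the profile exactly.*

*Proof.* We have $\delta\Lambda=\sum_i\min\{rx_i^2/\delta,x_i,\delta\}$. Therefore
$$\Psi\le32\,\delta\Lambda+\sum_{i:\,x_i\ge32\delta}\min\{x_i,s\},$$
and the first claim follows from Lemmas 5 and 6.

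For the second claim, use $r'=\min\{r-1,t\}$ in Lemma 5, which changes $W$ by a factor of at most two. Assign a distinct index $i$ of the class to each slot $j$. In the final segment, give $P_j$ its whole block once more, followed by $f_i-g$ new attributes. Add new elements for the unused indices. The frequencies now equal the profile. The added pairs depend only on $P$ and $u$, so the argument is unchanged. In Lemma 6, pad each continuation to the exact profile with further independent attributes. □

For $r=1$, our proof uses the profile only as an upper bound on the frequencies. We do not claim the exact-profile strengthening in that case.

**Corollary 1.** *Assume (7) and a Zipfian profile with parameter $z$.*

1. *If $z\ge1$, the space complexity is $\tilde\Theta\big(ks+\min\{\ell,\,k(s/\delta)^{1/z},\,n\}\big)$ for every $r$.*
2. *If $z<1$ and $rs/\delta\le(n/k)^z$, it is $\tilde\Theta(\delta\Lambda+\min\{\ell,\Lambda\})$, where*
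$$\Lambda=\begin{cases}\tilde\Theta\big(k\,(s/\delta)^{1/z}\,r^{1/z-1}\big)&\text{if }1/2\le z<1,\\[2pt] \Theta\big(r\,(s/\delta)^2\,k^{2z}n^{1-2z}\big)&\text{if }z<1/2.\end{cases}$$
3. *If $z<1$ and $rs/\delta\ge(n/k)^z$, it is $\tilde\Theta\big(sk^zn^{1-z}+\min\{\ell,\Lambda\}\big)$.*

*Proof.* Up to constant factors, the $i$th term of $\Phi_\rho(f)$ is $1$ for $i\le k$, is $(k/i)^z$ for $k<i\le k\rho^{1/z}$, and is $\rho(k/i)^{2z}$ for larger $i$. Sum these terms over $i\le n$. For $\Psi$, take $\rho=rs/\delta$ and multiply by $s$. For $\Lambda$, take $\rho=r$ and replace $k$ by $k(s/\delta)^{1/z}$. □

**Transactional streams.** In a transactional stream, $r=1$ and all pairs with the same attribute arrive together. For $r=1$, each attribute in Lemma 5 occurs in only one segment, and the order within a phase plays no role in the proof. The streams of Lemma 6 use each attribute once. So Theorem 2 holds for transactional streams, even if the algorithm may inspect a whole transaction free of charge. The term $\min\{\ell,\Lambda\}$ is the cost of remembering a transaction with a small hash value after it has passed.

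**Comparison to subsampling and early detection.** Subsampling at a rate of about $s/f$, with at most $s$ attributes kept per element, stores about $\sum_i\min\{x_i,s\}$ pairs in expectation. This equals $\Psi$ when $r\ge f$, so with unlimited repetition no algorithm improves on it by more than polylogarithmic factors. With bounded repetition, the queues reduce the contribution of each element with $x_i<\delta/r$ from $x_i$ to $rx_i^2/\delta$. Early detection pays $rx_i^2/\delta^2$ for the same element. Under (7), Theorem 2 shows that this extra factor $1/\delta$ is necessary when $\ell\ge\Lambda$, and Theorem 1 shows that it is avoidable when $\ell\le\Psi$.

## References

[1] Y. Afek, A. Bremler-Barr, E. Cohen, S. Landau Feibish, M. Shagam. Efficient distinct heavy hitters for DNS DDoS attack detection. arXiv:1612.02636, 2016.

[2] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* 68(4), 2004.

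[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, L. Trevisan. Counting distinct elements in a data stream. *RANDOM* 2002.

[4] M. Bellare, J. Rompel. Randomness-efficient oblivious sampling. *FOCS* 1994.

[5] V. Braverman, E. Grigorescu, H. Lang, D. P. Woodruff, S. Zhou. Nearly optimal distinct elements and heavy hitters on sliding windows. arXiv:1805.00212, 2018.

[6] A. Z. Broder, M. Charikar, A. M. Frieze, M. Mitzenmacher. Min-wise independent permutations. *J. Comput. Syst. Sci.* 60(3), 2000.

[7] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *Theor. Comput. Sci.* 312(1), 2004.

[8] G. Cormode, S. Muthukrishnan. Space efficient mining of multigraph streams. *PODS* 2005.

[9] C. Estan, G. Varghese. New directions in traffic measurement and accounting. *SIGCOMM* 2002.

[10] R. Jayaram, D. P. Woodruff, S. Zhou. Streaming algorithms with few state changes. arXiv:2406.06821, 2024.

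[11] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *RANDOM* 2009.

[12] C. Konrad. Frequent elements with witnesses in data streams. *PODS* 2021. arXiv:1911.08832.

[13] K. Kutzkov. Min-wise independent sampling from skewed data streams.

[14] J. M. Phillips, E. Verbin, Q. Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. *SODA* 2012.

[15] D. P. Woodruff, Q. Zhang. Tight bounds for distributed functional monitoring. *STOC* 2012. arXiv:1112.5153.

[16] Y. Zhou, J. Philbin, K. Li. The multi-queue replacement algorithm for second level buffer caches. *USENIX Annual Technical Conference* 2001.
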